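\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ad}{ad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{assumption}[2]{\par\medskip\noindent\textbf{Assumption #1 (#2).}\itshape\ }{\par\medskip}

\begin{document}
\title[Metric Non-Collapse without Geometric Supervision]{Finite-Sample Metric Non-Collapse without Geometric Supervision: An Uncertainty Principle for Generic Control Systems}
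\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bensoussan, Phung and Tran proved that a latent world model does not fold the state space if true state distances are supplied during training. We show that generic nonlinear systems need no such supervision. The reason is an uncertainty principle. Run a system with state dimension $d$ and $m$ inputs for $k$ steps. If $km>d$, then for an open dense set of smooth systems no nonconstant Lipschitz function of the actions can be read off the final state from two different initial states. The sum of the two read-out errors is at least proportional to the distance between those states, and the threshold $km>d$ is sharp. It follows that accurate latent predictions which depend on the actions at all must encode the entire state. Every approximate empirical minimizer of a prediction loss with one scalar action-sensitivity hinge admits a Lipschitz state decoder, whose mean squared error is linear in the approximation, sampling and optimization errors. Observations and encoders need only be measurable, and the latent dimension and exogenous distractors are arbitrary. For smooth encoders we obtain pointwise co-Lipschitz, uniform semiconjugacy and planning guarantees. For mixing systems an ordinary variance constraint suffices.
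\end{abstract}
\maketitle

\section{Introduction}

A planner that works in a learned latent space cannot respond to a distinction that the encoder has erased. Latent prediction does not protect such distinctions, because the model chooses its own targets. In practice one adds a weak anti-collapse term and hopes that the whole state survives. The question of this paper is whether that hope is justified: can observations and actions alone force a latent model of a nonlinear system to be metrically faithful?

Joint-embedding predictive architectures (JEPA)~\cite{LeCun} model a system
\[
s_t=G(s_{t-1},a_t),\qquad s_t\in\R^d,\quad a_t\in[-1,1]^m,
\]
by an encoder and an action-conditioned predictor. Bensoussan, Phung and Tran~\cite{BPT} exhibited a folded encoder with zero prediction error and positive variance. They excluded folding by a metric hinge, whose evaluation requires true state distances and tangent directions, and they named visual and partially observed stochastic settings as the next problem. In those settings state distances are precisely what the learner lacks.

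We show that the dynamics can supply the missing geometry. Write $\pi_s(w)$ for the state reached from $s$ under the action word $w=(a_1,\dots,a_k)$. Suppose that an exact model assigns the same code to $s$ and $s'$. Its prediction $f(w)$ is then a function of $\pi_s(w)$ and also a function of $\pi_{s'}(w)$. When $km>d$, some changes of $w$ leave the first endpoint fixed, and others leave the second fixed. Neither kind changes $f$. We prove that, generically, these two kinds of change generate all directions in word space, for every pair of states at once and uniformly as $s'\to s$. Hence $f$ is constant: a model that merges two states predicts no effect of the actions there. The argument runs as follows.
\[
\boxed{\begin{array}{c}
\text{generic dynamics and }km>d\ \Longrightarrow\ \text{uncertainty principle}\\
\swarrow\hspace{12em}\searrow\\
\text{state decoding under distractors}\qquad\text{pointwise co-Lipschitzness}\\
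\searrow\hspace{12em}\swarrow\\
\text{planning guarantees}
\end{array}}
\]

\textbf{Precise novelty statement.} The new results are the uncertainty principle, its genericity at the sharp horizon, and the resulting implication from scalar action sensitivity to recovery of the full state. The concentration and simulation estimates used afterwards are standard.

The contributions are:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a quantitative uncertainty principle under a checkable Lie bracket condition;
\item a proof that this condition is open and dense when $km>d$, with counterexamples when $km\le d$, and a version for systems $G_0(s)+Ba$ with a prescribed actuator $B$;
\item finite-sample state recovery without state labels, state coverage, or regularity of the observation map;
\item the pointwise conclusions of~\cite{BPT}, for generic systems, without geometric supervision.
\end{enumerate}

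\begin{theorem}[Main theorem, informal form]
Let $km>d$. For an open dense set of smooth systems there are $c,M>0$ such that all initial states $s,s'$ in a given compact convex set, all nonconstant Lipschitz $f$, and all measurable $\varphi,\varphi'$ satisfy
\[
\|f-\varphi\circ\pi_s\|_{L^2}+\|f-\varphi'\circ\pi_{s'}\|_{L^2}
\ \ge\ c\,|s-s'|\,\frac{\sd(f)^{M+1}}{\|\nabla f\|_{L^2}^{M}} .
\]
Train a latent model with a Lipschitz predictor on $n$ rollouts, using the prediction loss and a hinge asking that predictions vary with the actions. With probability at least $1-\delta$, the code $z$ of every $\varepsilon_{\rm train}$-approximate minimizer has a Lipschitz decoder $\mathcal D$ with
\[
\E|\mathcal D(z)-s|^2\le C\Bigl(\beta+\varepsilon_{\rm train}+\frac{\log(2N_n/\delta)}{n}+\tau^2\Bigr).
\]
Here $\beta$ is the best population objective in the model class, $N_n$ is a covering number, and $\tau$ measures process noise. If $km\le d$, both assertions fail on a nonempty open set of systems.
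\end{theorem}

The precise statements are Theorems~\ref{thm:up}, \ref{thm:generic} and~\ref{thm:main}, and Proposition~\ref{prop:short}. Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:system}--\ref{sec:finite} set up the problem and prove these results. Sections~\ref{sec:planning}--\ref{sec:discussion} treat planning, examples and limitations.

\section{Relation to geometric supervision, identifiability, inverse dynamics, and observability}\label{sec:related}

\paragraph{\bf Geometric supervision.}
The closest work is~\cite{BPT}. From it we take the co-Lipschitz notion of non-collapse, the passage from mean to uniform residuals, the treatment of short chords, and the planning transfer. Its theorem needs no genericity, but it uses state distances and a bi-Lipschitz observation map. Gonzalez Laiz and Schneider~\cite{GS} likewise treat equivariance and state sufficiency as the two requirements for a faithful model. We show that generically the first implies the second, provided predictions respond to actions and the target depends on the actions only through the state.

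\paragraph{\bf Identifiability of JEPA.}
Klindt, LeCun and Balestriero~\cite{KLB} recover Gaussian latent variables up to rotation, and Zhang et al.~\cite{Zhang} develop a controlled counterpart. Liu, Huang and Shi~\cite{LHS} treat nonlinear stochastic mechanisms. They assume an invertible observation map and a latent dimension equal to $d$, and they retain information by maximizing entropy. These results identify the state up to a small group. Our conclusion is Lipschitz decodability, and it requires none of these hypotheses.

\paragraph{\bf Inverse dynamics and action sensitivity.}
Using actions to prevent collapse is an established idea~\cite{IBS,Delta}, and our hinge is a conditional form of the variance term of VICReg~\cite{VICReg}. Recovery guarantees are known for finite controllable state spaces with distractors~\cite{Lamb,Levine} and for linear dynamics~\cite{Mhammedi,Toso}. Toso et al.~\cite{Toso} deduce injectivity on the reachable subspace from exact reconstruction of the action word, which is possible only when $km\le d$. We work in the opposite regime and do not reconstruct actions.

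\paragraph{\bf Common information and brackets.}
Qualitatively, our inequality says that two copies of a system driven by the same random actions share no regular common part in the sense of G\'acs and K\"orner~\cite{GK}. Controlling a function by its derivatives along bracket-generating fields is the classical mechanism behind H\"ormander's theorem~\cite{Hor}. Here the fields live on action words, and the estimate must survive the merging of the two copies.

\paragraph{\bf Generic observability and controllability.}
Takens~\cite{Takens} and Aeyels~\cite{Aeyels} show that a generic output observes a generic system. A learned output is selected by an optimizer and cannot be assumed generic. Our statement covers every sufficiently nonconstant output, in the spirit of universal observability~\cite{BDM}. Generic controllability of finite ensembles of points is proved in~\cite{AS}. The count with $2d+1$ test words below follows the method of~\cite{Aeyels,Sontag}.

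\section{Controlled systems and the two-state bracket condition}\label{sec:system}

Let $S\subset\R^d$ be a compact convex set of initial states with nonempty interior, and let $A=[-1,1]^m$. Let $G\in C^\infty(\R^d\times\R^m;\R^d)$. Spaces of smooth maps carry the topology of locally uniform convergence of all derivatives.

Fix a horizon $k$, and put $q=km$ and $W=A^k\subset\R^q$. The endpoint map is $\pi_s(w)=s_k$, where $s_0=s$ and $s_t=G(s_{t-1},a_t)$. Integrals over $W$ use normalized Lebesgue measure, and $\|\cdot\|$ is the $L^2(W)$ norm. We write $\sd(f)=\|f-\int f\|$. Unless stated otherwise, constants $c,C,M>0$ depend only on $(G,S,k)$, and $c,C$ may change from line to line.

\begin{definition}[Read-out error]
For $\pi\in C^1(W;\R^d)$ and $f\in L^2(W;\R^{d_z})$, let
\[
\err_\pi(f):=\inf\{\|f-\varphi\circ\pi\|:\ \varphi:\R^d\to\R^{d_z}\text{ Borel}\},\qquad \err_s:=\err_{\pi_s}.
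\]
\end{definition}

For each set $I=\{i_0<\dots<i_d\}\subset\{1,\dots,q\}$, define a vector field on word space by
\[
X^I_\pi h:=\det\frac{\partial(h,\pi^1,\dots,\pi^d)}{\partial(w_{i_0},\dots,w_{i_d})},\qquad X^I_s:=X^I_{\pi_s}.
\]
Its coefficients are signed $d\times d$ minors of $D\pi$, and it annihilates $\pi$. For smooth $\pi$ it is divergence-free, by the Piola identity.

Pairs of states, including infinitesimally close pairs, are parametrized by the compact set
\[
\mathcal P:=\{p=(s,v,r):\ s\in S,\ |v|=1,\ r\ge0,\ s+rv\in S\}.
\]
With $\partial_v$ denoting differentiation in the initial state, put
\begin{equation}\label{eq:Y}
Y^I_p:=\int_0^1(\partial_vX^I)_{s+trv}\,dt,\qquad\text{so that}\qquad rY^I_p=X^I_{s+rv}-X^I_s .
\end{equation}
We call the fields $X^I_s,Y^I_p$ the \emph{generators}. Given $J\ge1$, let $(V_\alpha)$ list the generators and their iterated Lie brackets of length at most $J$. All these fields are divergence-free. Set
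\[
Q(p,w):=\sum_\alpha V_\alpha(w)V_\alpha(w)^\top,\qquad \Gamma(p,w):=\det Q(p,w).
\]
Thus $\Gamma(p,w)>0$ exactly when the vectors $V_\alpha(w)$ span $\R^q$.

\begin{assumption}{A1}{Two-state bracket condition}
There is $J$ such that, at every $(p,w)\in\mathcal P\times W$, some $w$-derivative of $\Gamma$, possibly of order zero, is nonzero.
\end{assumption}

\begin{remark}\label{rem:open}
By compactness, finitely many derivatives suffice in A1. Hence A1 is an open condition on $G$. For real-analytic $G$, it holds as soon as, for each $p$, the iterated brackets span $\R^q$ at one word. Indeed, compactness of $\mathcal P$ gives a common $J$, and a nonzero analytic function does not vanish to infinite order.
\end{remark}

\section{Action-conditioned latent world models and the action hinge}

A training example is a triple $(o,w,o^+)$, consisting of a context, an action word and a later observation.

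\begin{assumption}{A2}{Exploratory rollouts}
There is a random element $\omega=(s,o,e,\widetilde\pi)$, where $s\in S$, $\widetilde\pi\in C^1(W;\R^d)$, and $o,e$ take values in arbitrary measurable spaces. The conditional law of $w$ given $\omega$ dominates $\kappa$ times the uniform law on $W$, for some $\kappa>0$. For a measurable map $H$,
\[
s^+=\widetilde\pi(w),\qquad o^+=H(s^+,e).
\]
We write $\tau^2:=\E\|\widetilde\pi-\pi_s\|_{C^1}^2$.
\end{assumption}

The map $\widetilde\pi$ is the endpoint map under the realized process noise, so $\tau=0$ for deterministic dynamics. The context may be an entire history. The variable $e$ contains distractors and sensor noise, and it may be correlated with $s$ and $o$. A window of partial observations following $s^+$ is covered by placing the subsequent open-loop actions in $e$, and also in $o$ if the predictor is to see them. A feedback policy that takes a uniformly random action with probability $\epsilon$ at each step has $\kappa=\epsilon^k$.

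Let $K_Z\subset\R^{d_z}$ be compact and convex, normalized to have diameter at most one.

\begin{assumption}{A3}{Model class}
Each model $\theta=(\Phi,\Phi^+,P)$ consists of measurable $K_Z$-valued encoders $\Phi,\Phi^+$, which may coincide, and a predictor $P:K_Z\times W\to K_Z$ with
\[
|P(z,w)-P(z',w')|\le L|z-z'|+\Lambda|w-w'|.
\]
\end{assumption}

Write $z=\Phi(o)$, $z^+=\Phi^+(o^+)$ and $f_z=P(z,\cdot)$. For $\sigma\in(0,1]$ and $\lambda>0$, the loss is
\begin{equation}\label{eq:loss}
\ell_\theta:=|f_z(w)-z^+|^2+\lambda\,[\sigma-\sd(f_z)]_+^2 .
\end{equation}
The second term is the \emph{action hinge}. It is computed from the predictor alone and compares no states. A single responsive latent coordinate can make it vanish.

Let $\mathcal J(\theta)=\E\ell_\theta$, let $\widehat{\mathcal J}_n$ be the empirical mean over $n$ independent examples, and let $\beta=\inf_\theta\mathcal J(\theta)$. A model is an \emph{$\varepsilon_{\rm train}$-approximate minimizer} if its empirical objective is within $\varepsilon_{\rm train}$ of the infimum.

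\section{Obstructions for short rollouts and linear dynamics}

Both the length of the rollout and the nonlinearity of the system are needed.

\begin{proposition}[Short rollouts permit total collapse]\label{prop:short}
Let $km\le d$. For a nonempty open set of systems, $f(w)=w$ satisfies $\err_s(f)=0$ for all $s\in S$. For these systems, with $\tau=0$, $o^+=(s^+,s)$ and $\sigma\le1/\sqrt{12}$, some model has $\mathcal J=0$ and a constant context encoder.
\end{proposition}

\begin{proof}
For the shift $G(s,a)=(s^{m+1},\dots,s^d,a)$, the last $q$ coordinates of $\pi_s(w)$ are $w$. Since $W$ is convex, every $\pi_s$ remains injective after a small perturbation of $G$. Hence $w$ is a continuous function of $(\pi_s(w),s)$. Take $\Phi\equiv0$ and
\[
\Phi^+(\pi_s(w),s)=P(z,w)=\frac{w}{2\sqrt q}.
\]
The prediction is exact and $\sd(f_z)=1/\sqrt{12}$.
\end{proof}

\begin{proposition}[Linear dynamics permit collapse at every horizon]\label{prop:linear}
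Let $G$ be linear with nonzero input matrix. For every $k$, some nonconstant linear $f$ has $\err_s(f)=0$ for all $s$. The collapse in Proposition~\ref{prop:short} occurs for all small $\sigma$.
\end{proposition}

\begin{proof}
Take $f(w)=\pi_s(w)-\pi_s(0)$, which does not depend on $s$. Use a small multiple of it as both target and prediction.
\end{proof}

\section{The uncertainty principle and its genericity}

\subsection{A coercivity estimate on word space}

For a continuous vector field $V$ on $W$ and scalar $f\in L^2(W)$, define
\[
[f]_V:=\sup\Bigl\{\int f\,Vh:\ h\in C_c^\infty(\operatorname{int}W),\ \|\nabla h\|\le1\Bigr\}.
\]
For vector-valued $f$, take the Euclidean norm of these numbers over the components. This is a seminorm in $f$ and in $V$ separately, and
\begin{equation}\label{eq:trivial}
[f]_V\le\|V\|_\infty\|f\|.
\end{equation}
Put $R_\pi(f):=\sum_I[f]_{X^I_\pi}$ and $R_s:=R_{\pi_s}$.

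\begin{lemma}[Endpoint functions have zero defect]\label{lem:weak}
For $\pi\in C^1(W;\R^d)$, one has $R_\pi(f)\le C\|D\pi\|_\infty^d\err_\pi(f)$.
\end{lemma}

\begin{proof}
For smooth $\pi$ and $\varphi$, integration by parts gives $\int(\varphi\circ\pi)X^I_\pi h=0$, because $X^I_\pi$ is divergence-free and annihilates $\pi$. Approximation extends this to $\pi\in C^1$. Thus the image of the signed measure $(X^I_\pi h)\,dw$ under $\pi$ is zero. The identity therefore holds for every Borel $\varphi$ with $\varphi\circ\pi\in L^2$. So $R_\pi(f)=R_\pi(f-\varphi\circ\pi)$, and \eqref{eq:trivial} applies.
\end{proof}

\begin{theorem}[Uncertainty principle]\label{thm:up}
Assume A1. There are $c,C,M>0$ such that, for all $s,s'\in S$, all $d_z$, and all nonconstant $f\in H^1(W;\R^{d_z})$,
\begin{equation}\label{eq:up}
c\,|s-s'|\,\frac{\sd(f)^{M+1}}{\|\nabla f\|^M}\ \le\ R_s(f)+R_{s'}(f)\ \le\ C\bigl(\err_s(f)+\err_{s'}(f)\bigr).
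\end{equation}
\end{theorem}

\begin{proof}
The second inequality is Lemma~\ref{lem:weak}. For the first, write $s'=s+rv$ with $p=(s,v,r)\in\mathcal P$. Every $w$-derivative of the fields $V_\alpha$ is bounded uniformly in $p$.

\smallskip\noindent\textbf{Step 1: the brackets degenerate only on a small set.}
There is $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:sub}
|\{w\in W:\Gamma(p,w)\le t\}|\le Ct^\gamma\qquad(p\in\mathcal P,\ 0<t\le1).
\end{equation}
Indeed, by A1, near each point of $\mathcal P\times W$ some directional derivative $\partial_\xi^j\Gamma$ is bounded away from zero. If $j=0$, the local estimate is trivial. If $j\ge1$, we use van der Corput's sublevel estimate (see~\cite{CCW}): when $|u^{(j)}|\ge c$ on an interval, the set $\{|u|\le t\}$ has length at most $C_j(t/c)^{1/j}$. Apply it on lines parallel to $\xi$ and use Fubini's theorem. A finite cover gives \eqref{eq:sub}.

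\smallskip\noindent\textbf{Step 2: reduction to low frequencies.}
Suppose that $f$ is scalar. Constants do not affect $[f]_V$ for divergence-free $V$, so assume $\int f=0$. Expand $f$ in the cosine eigenbasis of the Neumann Laplacian on $W$. For $K\ge1$, let $f_K$ be the part with eigenvalues at most $K^2$. Let $u$ be obtained from $f_K$ by dividing each coefficient by its eigenvalue. There are at most $CK^q$ such modes, so with $M_1=J+1+q/2$,
\begin{equation}\label{eq:low}
\|f-f_K\|\le\frac{\|\nabla f\|}{K},\qquad
\|f_K\|^2=\int\nabla f\cdot\nabla u,\qquad
\|u\|_{C^{J+1}}\le CK^{M_1}\|f_K\|.
\end{equation}

\smallskip\noindent\textbf{Step 3: moving the brackets onto test functions.}
Fix a smooth $\zeta:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $0<t\le1$, put
\[
\chi:=\zeta(\Gamma/t)\prod_{i=1}^q\zeta\bigl((1-w_i^2)/t\bigr),\qquad
h_\alpha:=\chi\,V_\alpha^\top Q^{-1}\nabla u .
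\]
Then $h_\alpha\in C_c^\infty(\operatorname{int}W)$ and $\sum_\alpha h_\alpha V_\alpha=\chi\nabla u$. Since $\Gamma\ge t/2$ on the support of $\chi$, Cramer's rule gives $\|h_\alpha\|_{C^J}\le Ct^{-J-1}\|u\|_{C^{J+1}}$. Integration by parts yields
\[
\int\chi\,\nabla f\cdot\nabla u=-\sum_\alpha\int f\,V_\alpha h_\alpha .
\]
Expand each bracket into compositions of at most $J$ generators. Then $V_\alpha h_\alpha$ is a sum of boundedly many terms $Vh$, where $V$ is a generator and $h$ is a test function with $\|\nabla h\|\le C\|h_\alpha\|_{C^J}$. With $T(f):=\sum_I([f]_{X^I_s}+[f]_{Y^I_p})$, we get
\[
\Bigl|\int\chi\,\nabla f\cdot\nabla u\Bigr|\le Ct^{-J-1}\|u\|_{C^{J+1}}T(f).
\]
By \eqref{eq:sub}, $\chi=1$ outside a set of measure at most $Ct^\gamma$. Hence
\[
\Bigl|\int(1-\chi)\nabla f\cdot\nabla u\Bigr|\le Ct^{\gamma/2}\|u\|_{C^1}\|\nabla f\|.
\]
Together with \eqref{eq:low}, these bounds give
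\[
\sd(f)\le\bigl(K^{-1}+CK^{M_1}t^{\gamma/2}\bigr)\|\nabla f\|+CK^{M_1}t^{-J-1}T(f).
\]
Given $\varepsilon\in(0,1]$, take $K=2/\varepsilon$ and choose $t$ so that $CK^{M_1}t^{\gamma/2}=\varepsilon/2$. For a fixed exponent $M$,
\begin{equation}\label{eq:ehr}
\sd(f)\le\varepsilon\|\nabla f\|+C\varepsilon^{-M}T(f).
\end{equation}
Minkowski's inequality extends \eqref{eq:ehr} to vector-valued $f$ with the same constants.

\smallskip\noindent\textbf{Step 4: conclusion.}
By \eqref{eq:Y} and $r\le\diam S$, we have $rT(f)\le C(R_s(f)+R_{s'}(f))$. Take $\varepsilon=\sd(f)/(2\|\nabla f\|)$ in \eqref{eq:ehr}. This is at most one by Poincar\'e's inequality. Multiplying by $r$ proves \eqref{eq:up}.
\end{proof}

The first power of $|s-s'|$ is optimal, since $f=\pi_s$ has $\err_s(f)=0$ and $\err_{s'}(f)\le C|s-s'|$. Note that $\pi_s$ is nonconstant under A1. Otherwise $R_s=0$, and \eqref{eq:up} applied to $f=\pi_{s'}$ with $s'\ne s$ would force $\pi_{s'}$ to be constant. Then $R_{s'}=0$ as well, which contradicts \eqref{eq:up}.

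\subsection{Genericity at the sharp horizon}

\begin{theorem}[Genericity]\label{thm:generic}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $km>d$, then A1 holds on an open dense subset of $C^\infty(\R^d\times\R^m;\R^d)$. For every large $\nu$, the polynomial systems of degree at most $\nu$ in $s$ and in $a$ that violate A1 lie in a proper algebraic subset.
\item Fix $B\in\R^{d\times m}$ with nonzero columns, and let $k>d$. Let $\mathcal G_B$ be the open set of smooth $G_0:\R^d\to\R^d$ that restrict to injective immersions of $S$ and satisfy $G_0(S)+BA\subset\operatorname{int}S$. Then $G(s,a)=G_0(s)+Ba$ satisfies A1 for an open dense set of $G_0\in\mathcal G_B$.
\end{enumerate}
\end{theorem}

We use three facts about semialgebraic sets~\cite[Sections 2.8 and 9.3]{BCR}. Projection does not increase dimension. A set of less than full dimension lies in a proper algebraic subset. Finally, the image of a semialgebraic map has a finite partition such that, over each piece, the fibre dimension is constant and the preimage has dimension equal to that of the piece plus that of the fibre.

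\begin{proof}
Openness is Remark~\ref{rem:open}. For an index set $I$, write $X=X^I_s$ and $Y=Y^I_p$. These fields involve only the $d+1$ directions in $I$. In those directions, define
\[
\Delta^I(p,w):=\det\bigl(X,\ Y,\ \ad_XY,\ \dots,\ \ad_X^{d-1}Y\bigr).
\]
Let $\Delta$ be the product of the $\Delta^I$ over a family of index sets covering $\{1,\dots,q\}$. Where $\Delta\ne0$, the brackets span $\R^q$. By Remark~\ref{rem:open}, a polynomial system satisfies A1 if $\Delta(p,\cdot)\not\equiv0$ for each $p\in\mathcal P$. These definitions also apply to time-varying systems $(G_1,\dots,G_k)$.

\smallskip\noindent\textbf{Step 1: a time-varying model.}
Denote the coordinates in $I$, in chronological order, by $u_0,\dots,u_d$. Let $\mathbf e_d$ be the last basis vector of $\R^d$. Choose a linear form $\vartheta$ with $\vartheta(\mathbf e_d)=1$ and $\vartheta(v)\ne0$. Apply the following operations to the state $x$, in order:
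\begin{align*}
O_0&:\ x\mapsto x+u_0\mathbf e_d,\\
O_*&:\ x\mapsto\vartheta(x)\mathbf e_d,\\
O_j&:\ x\mapsto(x_2,\dots,x_d,0)+u_j\mathbf e_d\qquad(1\le j<d),\\
O_d&:\ x\mapsto(x_2,\dots,x_d,0)+\bigl(x_1^{j+1}/(j+1)\bigr)_{j=1}^d+u_d\mathbf e_d .
\end{align*}
Perform each $O_j$ during the time step containing $u_j$, and perform $O_*$ just before $O_1$. All other time steps are the identity. Each $G_t$ is then a polynomial of degree at most $d+1$. With $y=u_0+\vartheta(s)$, the state before $O_d$ is $(y,u_1,\dots,u_{d-1})$. Therefore
\[
\pi_s=\Bigl(u_j+\frac{y^{j+1}}{j+1}\Bigr)_{j=1}^d,\qquad
X=\partial_{u_0}-\sum_{j=1}^dy^j\partial_{u_j},\qquad
Y=-\sum_{j=1}^db_j(y)\partial_{u_j},
\]
where $b_j(y)=j\vartheta(v)\int_0^1(y+tr\vartheta(v))^{j-1}dt$. The polynomial $b_j$ has degree $j-1$ and leading coefficient $j\vartheta(v)$. Since $\ad_X^iY=-\sum_jb_j^{(i)}(y)\partial_{u_j}$, the determinant is triangular, and
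\begin{equation}\label{eq:model}
\Delta^I=\pm\vartheta(v)^d\prod_{j=1}^dj!\ \ne0
\end{equation}
for all $s$, $r$ and $w$, including $r=0$.

\smallskip\noindent\textbf{Step 2: proof of (a).}
Fix words $w^1,\dots,w^{2d+1}$ whose $(2d+1)k$ actions are all distinct. Let $\mathcal V$ be the space of polynomial systems of degree at most $\nu$ in $s$ and in $a$. Let $\mathcal T$ be the space of those with degree at most $\nu$ in $s$ and at most $d+1$ in $a$. Taking Taylor polynomials in $a$ at the chosen actions defines a linear map
\[
\mathcal V\longrightarrow(\mathcal T^k)^{2d+1}.
\]
For large $\nu$ this map is onto, by Hermite interpolation.

Fix $p\in\R^d\times\mathbb S^{d-1}\times\R$. The number $\Delta(p,w^j)$ involves $w$-derivatives of endpoint maps of order at most $d$. It is therefore a polynomial function of the $j$th factor $\mathcal T^k$ alone. By \eqref{eq:model}, each $\Delta^I(p,w^j)$ is a nonzero polynomial on that factor, and so is their product. The equations
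\[
\Delta(p,w^1)=\dots=\Delta(p,w^{2d+1})=0
\]
thus define a subset of $\mathcal V$ of codimension at least $2d+1$. The parameter $p$ has dimension $2d$. Hence the algebraic set of solutions $(G,p)$ has dimension less than $\dim\mathcal V$, and its projection lies in a proper algebraic subset of $\mathcal V$. Every system outside that subset satisfies A1. Polynomials are dense in $C^\infty$, so (a) follows.

\smallskip\noindent\textbf{Step 3: proof of (b).}
Use the index sets consisting of one input channel at $d+1$ different times, the first time included. They cover $\{1,\dots,q\}$. Let $\mathcal V$ now be the space of polynomial drifts of large degree $\nu$, and fix $2d+1$ words in $W$ with rational entries.

The \emph{nodes} of $(G_0,p)$ are $s$ and the states reached from $s$ at times $1,\dots,k-1$ under each word. If $r\ne0$, we also include $s+rv$ and the corresponding states reached from it. Let $\mathcal Z$ be the semialgebraic set of $(G_0,p)$ for which the nodes are pairwise distinct, $v_1:=DG_0(s)v\ne0$, and $\Delta(p,w^j)=0$ for all $j$.

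Fix $p$, distinct nodes, and $v_1\ne0$. The drifts compatible with these data form an affine subspace of $\mathcal V$. On it, by Hermite interpolation, the derivatives of orders $1,\dots,d+1$ at the non-initial nodes can be prescribed freely. By the chain rule, $\Delta^I(p,w^j)$ is a polynomial in the derivatives at the non-initial nodes of the word $w^j$. This polynomial does not depend on the positions of the nodes or on $w^j$. It depends on $p$ and $v_1$ only through the factor $r^{-d}$ if $r\ne0$, and only through $v_1$ if $r=0$.

This polynomial is nonzero. To see this, change state coordinates linearly so that the relevant column of $B$ is $\mathbf e_d$. The model of Step~1 then has additive input in this channel, and its initial state plays the role of $G_0(s)$. Choose $\vartheta(v_1)\ne0$ and use $v_1$ as its direction. By \eqref{eq:model}, the derivatives of its drifts along its trajectories give a nonzero value.

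Different words involve disjoint sets of variables. So, for fixed $p$, the set $\mathcal Z$ has codimension at least $2d+1$ in each fibre of $G_0\mapsto(\text{nodes},v_1)$, and hence in $\mathcal V$. As in Step~2, the projection of $\mathcal Z$ to $\mathcal V$ is a null set. So is the union of these projections over all rational choices of words.

Take $G_0\in\mathcal G_B\cap\mathcal V$ outside this union, and let $p\in\mathcal P$. Then $v_1\ne0$. Two nodes belonging to the same time and the same word differ, by injectivity of $G_0$ on $S$. For any other pair, one node depends nontrivially on its last action, and the other does not depend on that action. Coincidence of nodes is therefore a proper algebraic condition on the words, and some rational choice makes all nodes distinct. For this choice $(G_0,p)\notin\mathcal Z$, so $\Delta(p,\cdot)\not\equiv0$. Such drifts are dense in $\mathcal G_B$, which proves (b).
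\end{proof}

\section{Finite-sample state recovery and controlled semiconjugacy}\label{sec:finite}

The hypotheses enter as follows.
\begin{center}\small
\begin{tabular}{p{0.3\textwidth}p{0.62\textwidth}}
\toprule
Hypothesis & Use\\
\midrule
A1: bracket condition & Bounds state distances by read-out errors.\\
A2: exploration & Bounds read-out errors by the prediction loss.\\
A3: Lipschitz predictor & Controls $\|\nabla f_z\|$ and the Lipschitz constant of the decoder.\\
A4: smoothness and coverage & Needed only for the pointwise results.\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Uniform statistical control}

Let $N_n$ be the size of a $1/n$-net of the loss class $\{\ell_\theta\}$ in the supremum norm, and put
\[
\varepsilon_n:=3\beta+2\varepsilon_{\rm train}+\frac{8(1+\lambda)\log(2N_n/\delta)+12}{n}.
\]
If the losses are uniformly Lipschitz in $p_0$ bounded parameters, then $\log N_n=O(p_0\log n)$.

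\begin{lemma}[Oracle inequality]\label{lem:stat}
For losses with values in $[0,1+\lambda]$, with probability at least $1-\delta$, every $\varepsilon_{\rm train}$-approximate minimizer satisfies $\mathcal J(\theta)\le\varepsilon_n$.
\end{lemma}

\begin{proof}
Let $t=\log(2N_n/\delta)$. The variance of a loss is at most $(1+\lambda)\mathcal J$. Bernstein's inequality and a union bound give $|\widehat{\mathcal J}_n-\mathcal J|\le\mathcal J/2+2(1+\lambda)t/n$ on the net, with probability at least $1-\delta$. On the whole class, therefore, $|\widehat{\mathcal J}_n-\mathcal J|\le\mathcal J/2+b$ with $b=(2(1+\lambda)t+3)/n$. An approximate minimizer then satisfies
\[
\mathcal J\le2\widehat{\mathcal J}_n+2b\le2\bigl(\tfrac32\beta+b+\varepsilon_{\rm train}\bigr)+2b=\varepsilon_n.\qedhere
\]
\end{proof}

\subsection{Principal representation theorem}

\begin{theorem}[State recovery without geometric supervision]\label{thm:main}
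Assume A1--A3, and put $\Xi:=\sigma^{-1}(1+\Lambda/\sigma)^M$. Every model $\theta$ admits a decoder $\mathcal D:K_Z\to S$ with $\Lip(\mathcal D)\le C\Xi L$ and
\begin{equation}\label{eq:main}
\E|\mathcal D(\Phi(o))-s|^2\le C\,\Xi^2\Bigl[\bigl(\kappa^{-1}+\lambda^{-1}\bigr)\mathcal J(\theta)+\tau^2\Bigr].
\end{equation}
With probability at least $1-\delta$, every $\varepsilon_{\rm train}$-approximate minimizer satisfies \eqref{eq:main} with $\varepsilon_n$ in place of $\mathcal J(\theta)$. The constants $C,M$ depend only on $(G,S,k)$. In particular, they are independent of $H$, of $d_z$, and of the law of states and distractors.
\end{theorem}

\begin{proof}
For $z\in K_Z$ and $s\in S$, define
\[
\rho(z,s):=R_s(f_z)+[\sigma-\sd(f_z)]_+ .
\]
We claim that, with $C_0=C\Xi$,
\begin{equation}\label{eq:pair}
|s-s'|\le C_0\bigl(\rho(z,s)+\rho(z',s')+L|z-z'|\bigr)
\end{equation}
for all $z,z',s,s'$. If $\sd(f_z)<\sigma/2$, then $\rho(z,s)>\sigma/2$, and the claim follows from boundedness of $S$. Otherwise, Theorem~\ref{thm:up} and $\|\nabla f_z\|\le\sqrt q\,\Lambda$ give
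\[
|s-s'|\le C\Xi\bigl(R_s(f_z)+R_{s'}(f_z)\bigr).
\]
By \eqref{eq:trivial}, $R_{s'}(f_z)\le R_{s'}(f_{z'})+CL|z-z'|$. This proves \eqref{eq:pair}.

Following McShane's extension formula~\cite{McShane}, define for each coordinate $i$
\[
\widetilde{\mathcal D}_i(z):=\inf_{z'\in K_Z,\ s'\in S}\bigl\{s'_i+C_0\rho(z',s')+C_0L|z-z'|\bigr\}.
\]
This function is $C_0L$-Lipschitz. The choice $(z',s')=(z,s)$ bounds it above by $s_i+C_0\rho(z,s)$, and \eqref{eq:pair} bounds it below by $s_i-C_0\rho(z,s)$. Let $\mathcal D$ be $\widetilde{\mathcal D}$ followed by the metric projection onto $S$. Then
\begin{equation}\label{eq:dec}
|\mathcal D(z)-s|\le\sqrt d\,C_0\,\rho(z,s)\qquad\text{for all }z\in K_Z,\ s\in S.
\end{equation}

It remains to estimate $\rho$ on the data. Fix $\omega$, and let $z=\Phi(o)$ and $t=\|\widetilde\pi-\pi_s\|_{C^1}$. We have
\begin{equation}\label{eq:noise}
R_s(f_z)\le C\bigl(\err_{\widetilde\pi}(f_z)+t\bigr).
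\end{equation}
To check this, subtract the mean of $f_z$, which changes neither side and makes $\|f_z\|\le1$. If $t>1$, use \eqref{eq:trivial}. If $t\le1$, then $\|X^I_s-X^I_{\widetilde\pi}\|_\infty\le Ct$, so \eqref{eq:trivial} and Lemma~\ref{lem:weak} apply.

For fixed $\omega$, the map $\varphi=\Phi^+(H(\cdot,e))$ is a Borel function of the endpoint. By A2,
\[
\err_{\widetilde\pi}(f_z)^2\le\|f_z-\varphi\circ\widetilde\pi\|^2\le\kappa^{-1}\,\E\bigl[|f_z(w)-z^+|^2\bigm|\omega\bigr].
\]
Insert this and \eqref{eq:noise} into \eqref{eq:dec}, square, and take expectations. This gives \eqref{eq:main}. Lemma~\ref{lem:stat} gives the finite-sample statement.
\end{proof}

\begin{remark}[A zero-loss comparator]
Suppose that $\tau=0$, that $s$ is a measurable function of $o$, and that $s^+$ is a measurable function of $o^+$. Let $K_Z$ be the centered ball of diameter one in $\R^d$. For small $\gamma_0>0$, take $z=\gamma_0s$, $z^+=\gamma_0s^+$ and $P(\gamma_0s,w)=\gamma_0\pi_s(w)$, extended to $K_Z$ by projecting onto $\gamma_0S$. This model has $\mathcal J=0$ whenever $\sigma\le\gamma_0\min_s\sd(\pi_s)$, and the minimum is positive under A1. For a parametric class containing it and exact minimization, the mean squared decoding error is $O(\log n/n)$, for every $\lambda>0$.
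\end{remark}

\subsection{Pointwise non-collapse and uniform semiconjugacy}

We now return to the one-step setting of~\cite{BPT}.

\begin{assumption}{A4}{Smooth one-step models}
The dynamics are deterministic, $G(S\times A)\subset S$, and the observation is $H(s)$. A model consists of $\psi=\Phi\circ H:S\to K_Z$ and an $L$-Lipschitz map $F:K_Z\times A\to K_Z$, with $\|D\psi\|_\infty\le B_\psi$ and $\Lip(D\psi)\le B_\psi$. The training law on $S\times A$ gives mass at least $m_0r^{d+m}$ to every ball of radius $r\le r_0$ centered in $S\times A$.
\end{assumption}

In this subsection constants may also depend on $\sigma$, $\lambda$ and the constants in A4. Define the semiconjugacy defect
\[
\eta:=\sup_{s,a}|\psi(G(s,a))-F(\psi(s),a)|.
\]

\begin{lemma}[Action sensitivity excludes folding]\label{lem:fold}
Assume A1. There are $\eta_0,c_*>0$ such that every model as in A4 with $\eta\le\eta_0$ and $\inf_s\sd(\psi\circ\pi_s)\ge\sigma/2$ satisfies
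\begin{equation}\label{eq:colip}
|\psi(s)-\psi(s')|\ge c_*|s-s'|\qquad(s,s'\in S).
\end{equation}
\end{lemma}

\begin{proof}
Take $f=\psi\circ\pi_s$, so that $\err_s(f)=0$ and $\|\nabla f\|\le C$. Iterating the residual bound gives
\[
\err_{s'}(f)\le\|\psi\circ\pi_s-\psi\circ\pi_{s'}\|\le L^k|\psi(s)-\psi(s')|+2\eta\sum_{j<k}L^j.
\]
By Theorem~\ref{thm:up}, there is $c_*>0$ with
\begin{equation}\label{eq:coarse}
|\psi(s)-\psi(s')|+\eta\ge4c_*|s-s'|\qquad(s,s'\in S).
\end{equation}
Let $S$ contain the closed ball with center $s_c$ and radius $r_c$, and put $B'=B_\psi(1+\diam S/r_c)$. Fix $0<h\le r_c$ with $B'h\le c_*$, and set $\eta_0=c_*h$. For $|s-s'|\ge h$, inequality \eqref{eq:coarse} gives \eqref{eq:colip}.

Given $s\in S$ and a unit vector $v$, let $x=s+(h/r_c)(s_c-s)$. By convexity, $x$ and $x+hv$ lie in $S$. Moreover,
\[
|\psi(x+hv)-\psi(x)-hD\psi(s)v|\le B'h^2.
\]
Applying \eqref{eq:coarse} to this pair yields $|D\psi(s)v|\ge4c_*-\eta/h-B'h\ge2c_*$. For $|s-s'|<h$, Taylor's formula now gives
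\[
|\psi(s)-\psi(s')|\ge(2c_*-B_\psi h)|s-s'|\ge c_*|s-s'|.\qedhere
\]
\end{proof}

\begin{theorem}[Finite-sample pointwise non-collapse]\label{thm:point}
Assume A4, and assume A1 for some horizon $k$. Train with the one-step loss
\[
\ell(s,a)=|\psi(G(s,a))-F(\psi(s),a)|^2+\lambda\bigl[\sigma-\sd\bigl(F(\psi(s),\cdot)\bigr)\bigr]_+^2,
\]
where $\sd$ is taken over $A$, and define $\varepsilon_n$ using this loss. There is $\varepsilon_0>0$ with the following property. If $\varepsilon_n\le\varepsilon_0$, then with probability at least $1-\delta$ every $\varepsilon_{\rm train}$-approximate minimizer satisfies \eqref{eq:colip} and
\[
\eta\le C\varepsilon_n^{1/(d+m+2)}.
\]
\end{theorem}

\begin{proof}
The function $\sqrt\ell$ is bounded and Lipschitz, uniformly over the class. If its maximum is $h$, it is at least $h/2$ on a ball of radius $ch\le r_0$. Thus $\mathcal J\ge ch^{d+m+2}$, as in~\cite[Lemma 6.1]{BPT}. Lemma~\ref{lem:stat} gives $\eta\le h\le C\varepsilon_n^{1/(d+m+2)}$.

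For small $\varepsilon_0$, every $x\in S$ therefore satisfies
\[
\sd\bigl(\psi(G(x,\cdot))\bigr)\ge\sigma-h/\sqrt\lambda-h\ge\sigma/2.
\]
Conditioning on the first $k-1$ actions shows that $\sd(\psi\circ\pi_s)\ge\sigma/2$. Now apply Lemma~\ref{lem:fold}.
\end{proof}

The horizon $k$ appears only in the proof. The learner uses single transitions and need not know $d$. If $H$ is $C^{1,1}$ and bi-Lipschitz and no $G(s,\cdot)$ is constant, the exact comparator of~\cite[Section 7.1]{BPT} has zero loss for small $\sigma$. The spline classes constructed there approximate it uniformly, so they have $\beta\to0$.

For mixing systems, even the action hinge can be dropped.

\begin{corollary}[Variance suffices for generic mixing systems]\label{cor:var}
Assume A1 for infinitely many $k$. Suppose that, for uniform $w$, the law of $\pi_s(w)$ converges to a law $\mu_\infty$ as $k\to\infty$, in the quadratic Wasserstein distance and uniformly in $s$. Then there are $\eta_0,c_*>0$ such that every model as in A4 with $\eta\le\eta_0$ and total variance $\operatorname{Var}_{\mu_\infty}(\psi)\ge\sigma^2$ satisfies \eqref{eq:colip}.
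\end{corollary}

\begin{proof}
Choose a horizon at which A1 holds and the Wasserstein distance is at most $\sigma/(2B_\psi)$. Then $\sd(\psi\circ\pi_s)\ge\sigma/2$ for all $s$, and Lemma~\ref{lem:fold} applies.
\end{proof}

By Theorem~\ref{thm:generic}, the first hypothesis holds on a residual set. The second holds, for example, when the maps $G(\cdot,a)$ are uniform contractions. Among such systems, the covariance obstruction of~\cite[Section 5]{BPT} is thus exceptional.

\section{Planning as a downstream corollary}\label{sec:planning}

\begin{corollary}[Worst-case planning]
In Theorem~\ref{thm:point}, let the stage and terminal costs be Lipschitz, with constants $L_{\rm st}$ and $L_g$ in the state. There are compatible latent costs such that, from every initial state, every $\xi$-optimal latent plan of length $T$ has true regret at most
\[
\frac{2\eta}{c_*}\Bigl(L_{\rm st}\sum_{t<T}C_t+L_gC_T\Bigr)+\xi,\qquad C_t:=\sum_{j<t}L^j.
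\]
\end{corollary}

\begin{proof}
This is the argument of~\cite[Section 8]{BPT}. By \eqref{eq:colip} and McShane's theorem, the costs extend from $\psi(S)$ to $K_Z$ with constants $L_{\rm st}/c_*$ and $L_g/c_*$. The latent rollout is within $\eta C_t$ of $\psi(s_t)$. Compare the true and latent costs at the chosen plan and at an optimal plan.
\end{proof}

\begin{corollary}[Planning under distractors]
In Theorem~\ref{thm:main}, suppose that $\tau=0$, $\Phi^+=\Phi$, and $(o^+,s^+)$ has the law of $(o,s)$. Let $g:\R^d\to\R$ be $L_g$-Lipschitz, and let $\widehat w(z)$ be a measurable minimizer of $g(\mathcal D(P(z,\cdot)))$. Then
\[
\E\Bigl[g(\pi_s(\widehat w))-\min_{w\in W}g(\pi_s(w))\Bigr]\le CL_g\,\mathcal J(\theta)^{1/(q+2)},
\]
where $C$ also depends on $\sigma,\lambda,\kappa,L,\Lambda$.
\end{corollary}

\begin{proof}
Let $u(w)=|\mathcal D(P(z,w))-\pi_s(w)|$. By A2, stationarity and \eqref{eq:main},
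\[
\E\|u\|^2\le\frac2\kappa\Bigl(\Lip(\mathcal D)^2\mathcal J+\E|\mathcal D(z^+)-s^+|^2\Bigr)\le C\mathcal J.
\]
The function $u$ is uniformly bounded and Lipschitz on the cube $W$, so $\sup u\le C\|u\|^{2/(q+2)}$. The regret is at most $2L_g\sup u$. Jensen's inequality completes the proof.
\end{proof}

\section{Explicit systems}

Assumption A1 can also be verified directly. For $d\ge2$, consider the single-input system
\begin{equation}\label{eq:lure}
y_t=\phi(y_{t-1})+\sum_{j=2}^d\alpha_jy_{t-j}+a_t,\qquad \alpha_d\ne0,
\end{equation}
with state $s_t=(y_{t-d+1},\dots,y_t)$.

\begin{proposition}[One scalar nonlinearity suffices]
If $\phi$ is real-analytic and $\phi'$ has no nonzero period, then \eqref{eq:lure} satisfies A1 for every $S$ and every $k\ge3d-1$.
\end{proposition}

\begin{proof}
For fixed $s$, the values $(y_1,\dots,y_k)$ are coordinates on word space, and $\pi_s$ consists of the last $d$ of them. For $i\le k-d$, the field
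\[
U_i:=\frac{\partial}{\partial y_i}=\partial_{a_i}-\phi'(y_i)\partial_{a_{i+1}}-\sum_{j=2}^d\alpha_j\partial_{a_{i+j}}
\]
therefore annihilates $\pi_s$. The minor $\det\partial\pi_s/\partial(a_{i+1},\dots,a_{i+d})$ equals $\pm\alpha_d^{k-i-d}$. So, for $I=\{i,\dots,i+d\}$, the field $X^I_s$ is a fixed nonzero multiple of $U_i$. Consequently $Y^I_p$ is a fixed nonzero multiple of $b_i\partial_{a_{i+1}}$, where
\[
b_i:=\delta_i\int_0^1\phi''(y_i+tr\delta_i)\,dt,\qquad \delta_i:=\int_0^1(\partial_vy_i)(s+trv,w)\,dt.
\]

Neither $\delta_i$ nor $y_i-a_i$ depends on $a_i$. Since $\phi'$ has no nonzero period, and in particular is not constant, $\delta_i\not\equiv0$ implies $b_i\not\equiv0$. Also $\partial\delta_{i+1}/\partial a_i=b_i$, so this in turn implies $\delta_{i+1}\not\equiv0$. Each $G(\cdot,a)$ is a diffeomorphism, so $(\delta_1,\dots,\delta_d)\ne0$. By analyticity, the functions $b_d,\dots,b_{2d-1}$ are all nonzero at almost every word.

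At such a word, the span of the generators contains $\partial_{a_{d+1}},\dots,\partial_{a_{2d}}$. The fields $U_d,\dots,U_1$ then give the earlier directions. Since $\alpha_d\ne0$, the fields $U_{d+1},\dots,U_{k-d}$ give the later ones. Remark~\ref{rem:open} applies.
\end{proof}

In particular, the controlled H\'enon map and the finite-difference Duffing oscillator satisfy A1 with five-step rollouts.

\section{Discussion: scope and outlook}\label{sec:discussion}

The constants in Theorem~\ref{thm:main} are polynomial in $\Lambda$ and $1/\sigma$, but we have not bounded their dependence on $G$ and $d$. Proposition~\ref{prop:linear} shows that they cannot be uniform near linear systems. Systems with exact symmetries or decoupled parts may violate A1. Geometric supervision remains useful in those cases.

The bound \eqref{eq:main} involves the total prediction loss, so it is informative when some action-sensitive target can be predicted accurately. It allows large distractors, but it does not give consistency under large process noise. It guarantees that the state is present in the code, and it does not assert that distractors are absent. The decoder plays no part in training. Using it for planning requires fitting a probe or a cost head. As in~\cite{BPT}, approximate global minimization is assumed. Finite action sets, and recovery of belief states under large noise, are not covered.

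\section{Conclusion}

For a generic nonlinear system, once a rollout has more action coordinates than the state has dimensions, any nonconstant, accurately predictable Lipschitz response to the actions determines the initial state. A latent model can therefore lose state information only by predicting badly or by ignoring the actions. One scalar hinge rules out the second possibility and yields finite-sample non-collapse and planning guarantees without state distances.

\end{document}
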